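\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}

\title{\bf Ergodicity of sticky PDMP samplers\\ without smoothness or refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
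\maketitle

\begin{abstract}
\noindent Sticky piecewise deterministic Markov processes (PDMPs) sample spike-and-slab posteriors by holding each coordinate at zero for a random time. Bierkens, Grazzi, van der Meulen and Schauer proved that the Sticky Zig-Zag sampler is ergodic for $C^3$ potentials with a nondegenerate local minimum and sufficient growth. We show that sticking is itself a source of ergodicity. For every sticky sampler with piecewise linear trajectories and every locally Lipschitz potential, the position converges to the target in total variation from any absolutely continuous initial law, whichever valid rule is used to change the velocity. For the Sticky Zig-Zag sampler we obtain convergence from every starting point under weaker hypotheses, and exponential convergence under tail conditions that involve only first derivatives. We also prove that the sticky Bouncy Particle sampler is ergodic without refreshment for every coercive $C^2$ potential, and exponentially ergodic with refreshment under a first-order tail condition. The results cover targets on which the ordinary samplers are reducible.
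\end{abstract}

\section{Introduction}
\subsection{Overview}
Posterior distributions under spike-and-slab priors are probability measures of the form
\begin{equation}\label{eq:target}
\pi(\dd x)\propto e^{-\Psi(x)}m(\dd x),\qquad m(\dd x)=\prod_{i=1}^d m_i(\dd x_i),\qquad m_i(\dd x_i)=\dd x_i+\frac1{\kappa_i}\delta_0(\dd x_i),
\end{equation}
with $\kappa_1,\dots,\kappa_d>0$. The sticky samplers of \citet{BGMS} target $\pi$ by a modification of ordinary PDMP samplers: a coordinate that reaches zero with velocity $v_i$ stays there for an exponential time with rate $\kappa_i|v_i|$ and then moves on. Their Theorems~2.2 and~2.3 identify the stationary measure of the Sticky Zig-Zag sampler and show that the process is ergodic provided that
\begin{equation}\label{eq:old}
\Psi\in C^3,\qquad \Psi\text{ has a nondegenerate local minimum},\qquad \Psi(x)>c\log|x|-c'\ \text{ with } c>d.
\end{equation}
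No rate is obtained, and for the sticky Bouncy Particle sampler only invariance is proved. The hypotheses \eqref{eq:old} come from the ergodic theorem for the ordinary Zig-Zag process, which is applied in each sub-model. This route cannot be taken when the ordinary sampler is reducible, as it is for the Zig-Zag sampler with $\Psi(x)=\max(|x_1|,|x_2|)$ and for the Bouncy Particle sampler without refreshment with $\Psi(x)=|x|^2/2$.

We argue instead from the sticking mechanism. With positive probability a sampler keeps its velocity $v$ over a given time interval. If a trajectory with constant velocity is followed backwards in time, it enters the orthant in which all coordinates point towards zero. From that orthant the process reaches the origin with positive probability, because the coordinates that arrive first wait for the others. Every position is thus linked to the null model by trajectories that make no use of $\Psi$. We turn this into an $L^2$ estimate (Lemma~\ref{lem:key}), on which all our convergence results rest.

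\subsection{Related literature}
The closest work is \citet{BGMS}. Reversible jump PDMPs for the same targets are due to \citet{CFS}. \citet{BGRS} treat PDMPs with boundary conditions and obtain ergodicity from a minorisation that they verify for the Bouncy Particle sampler. \citet{SHK} extend stickiness to submanifolds and prove invariance of the target. Invariance of ordinary samplers for non-smooth densities is studied by \citet{GSS} and \citet{CPWF}.

For the ordinary Zig-Zag process, \citet{BRZ} prove ergodicity under \eqref{eq:old}. They also prove exponential ergodicity under conditions which include that $\Psi\in C^3$, that $|\nabla\Psi|\to\infty$ and that the Hessian is $o(|\nabla\Psi|)$. Their Example~1 is the reducible Zig-Zag process mentioned above. The reducibility of the Bouncy Particle sampler without refreshment was observed by \citet{BVD}. With refreshment, it is exponentially ergodic under conditions on the gradient and the Hessian \citep{DBD,DGM}. Explicit $L^2$ rates for samplers with refreshment are given by \citet{ADNR}, \citet{LW} and \citet{EGHLM}; the last paper also treats a one-dimensional run-and-tumble process with sticky boundaries. We are not aware of a previous ergodic theorem for the sticky Bouncy Particle sampler without refreshment, or of a general convergence rate for either sticky sampler.

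Several of our tools are borrowed. Time reversal with a velocity flip is standard for PDMPs \citep{DBD,AL}. Perturbing the $L^2$ norm and integrating its dissipation over a time window are ideas from hypocoercivity \citep{DMS,LW,EGHLM}. The last step in the proof of Proposition~\ref{prop:gap} is the argument of \citet{Datko}, and Lemma~\ref{lem:points} is a version of a classical dichotomy from the theory of Harris chains.

\subsection{Contributions}
\begin{itemize}
\item We determine the limit law of every sticky sampler with piecewise linear trajectories and an absolutely continuous initial law. Its position marginal is always $\pi$. No smoothness, growth condition or refreshment is needed (Theorem~\ref{thm:general}).
\item We prove that the Sticky Zig-Zag sampler, with or without subsampling, converges from almost every starting point for every locally Lipschitz $\Psi$. For convergence from all starting points we replace \eqref{eq:old} by a chain rule along segments and $\Psi(x)-(d-2)\log|x|\to\infty$ (Theorem~\ref{thm:zz}). Under first-order tail conditions the convergence is exponential (Theorem~\ref{thm:exp}).
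\item We prove that the sticky Bouncy Particle sampler is ergodic without refreshment, and that refreshment is what makes exponential convergence possible (Theorem~\ref{thm:bps}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:main} defines the samplers and states the results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:general} contains the arguments common to all samplers. Appendices~\ref{app:zz} and~\ref{app:bps} treat the Zig-Zag and Bouncy Particle samplers.

\subsection{Notation}
The active set of $x\in\R^d$ is $\alpha=\alpha(x)=\{i:x_i\neq0\}$, and $\cM_\alpha=\{x:x_i=0\text{ for }i\notin\alpha\}$. We write $\langle a,b\rangle_\alpha=\sum_{i\in\alpha}a_ib_i$ and $|a|_\alpha=\langle a,a\rangle_\alpha^{1/2}$. For a set of indices $I$, $x_I=(x_i)_{i\in I}$ and $m_I=\bigotimes_{i\in I}m_i$. Positive and negative parts are denoted by $a^\pm$. The norm $\|\cdot\|$ is that of $L^2(\mu)$, with $\mu$ defined below, and $\|\eta-\eta'\|_\TV=\sup_A|\eta(A)-\eta'(A)|$. Positive constants $c,C$ may depend on the target and the sampler and may change from line to line.

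\section{Sticky PDMP samplers}\label{sec:main}
\subsection{Construction of sticky PDMP samplers}
Throughout, $\Psi$ is locally Lipschitz and $e^{-\Psi}$ is $m$-integrable. Let $\nu$ be a probability measure on a Borel set $\cV\subset\R^d$ of velocities, and put $\mu=\pi\otimes\nu$.

In the \emph{free process} with velocity $v$ the coordinates evolve independently. Coordinate $i$ moves with velocity $v_i$ until it hits zero, is frozen there for an exponential time with rate $\kappa_i|v_i|$, and then continues with velocity $v_i$. We denote the transition kernel of its position by $F^v_t$. A \emph{sticky sampler} $Z_t=(X_t,V_t)$ follows the free process, except that its velocity jumps from $v$ to $v'$ with intensity $q(x,v,\dd v')$. The total rate is $\lambda(x,v)=q(x,v,\cV)$, and the transition semigroup is $P_t$.

As in \citet{BGMS}, the state space has two copies of zero in each coordinate, which distinguish a frozen coordinate from one that has just been released. The process is then a PDMP, and strong Markov, in the sense of \citet{Davis}. States with a just released coordinate are allowed as starting points but are $\mu$-null. In our formulas $x_i=0$ stands for the frozen state.

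\begin{assumption}\label{ass:general}
We have $\nu(v_i=0)=0$ for all $i$, the rate $\lambda$ is bounded on bounded sets, the process does not explode, and $\mu$ is stationary.
\end{assumption}

By $\nabla\Psi=(\partial_i\Psi)_i$ we mean a locally bounded Borel vector field with the following property: for every $\alpha$, its components in $\alpha$ agree almost everywhere on $\cM_\alpha$ with the gradient of $\Psi|_{\cM_\alpha}$. Such a field exists by Rademacher's theorem. We call it \emph{exact} if
\begin{equation}\label{eq:exact}
\Psi(x+u)-\Psi(x)=\int_0^1\langle u,\nabla\Psi(x+su)\rangle\,\dd s\qquad\text{for all }x,u\in\R^d .
\end{equation}
The gradient of a $C^1$ function is exact. So is any Borel selection of subgradients of a convex function, and so are sums and differences of exact fields. The conservative fields of \citet{BP} satisfy \eqref{eq:exact}.

\subsection{Sticky Zig-Zag and Bouncy Particle samplers}
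For the \emph{Sticky Zig-Zag sampler}, $\nu$ is uniform on $\{-1,1\}^d$; other speeds reduce to this case by rescaling the coordinates. The component $v_i$ changes sign at rate
\[
\lambda_i(x,v)=\ind_{i\in\alpha}\big((v_i\partial_i\Psi(x))^++\gamma_i(x)\big),
\]
where $\gamma_i\ge0$ is Borel and locally bounded. The canonical sampler has $\gamma_i=0$. Subsampling with an unbiased estimator $G_i(x)$ of $\partial_i\Psi(x)$ corresponds to $\gamma_i=\frac12(\EE|G_i|-|\partial_i\Psi|)$.

For the \emph{sticky Bouncy Particle sampler}, $\nu$ is standard Gaussian or uniform on the unit sphere. Let $n(x)$ be the unit vector in the direction of $(\ind_{i\in\alpha}\partial_i\Psi(x))_i$, when this vector is not zero. At rate $\langle v,\nabla\Psi(x)\rangle_\alpha^+$ the velocity is replaced by $\mathsf R_xv=v-2\langle v,n(x)\rangle n(x)$. At a constant rate $\lref\ge0$ it is redrawn from $r_x(v,\cdot)$, the law $\nu$ conditioned on keeping the signs of the frozen components.

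\begin{proposition}\label{prop:stationary}
Both samplers satisfy Assumption~\ref{ass:general}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:reversal}.\end{proof}

\subsection{Theoretical aspects of general sticky samplers}
Let $\cJ$ be the $\sigma$-algebra of Borel sets $A\subset\cV$ that the jumps neither enter nor leave, that is,
\[
\int\mu(\dd x,\dd v)\int q(x,v,\dd v')\,|\ind_A(v')-\ind_A(v)|=0 .
\]
It depends only on the jump intensity averaged over $\pi$. We call $\cJ$ trivial if all its sets have $\nu$-measure $0$ or $1$.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:general} holds and that $Z_0$ has a density $h$ with respect to $\mu$. Let $\bar h(v)=\EE_\mu[h\mid\cJ]$. Then
\[
\big\|\mathrm{Law}(Z_t)-\pi\otimes(\bar h\nu)\big\|_\TV\to0\qquad(t\to\infty).
\]
In particular $\mathrm{Law}(X_t)\to\pi$ in total variation, and $\mu$ is the only absolutely continuous stationary law if and only if $\cJ$ is trivial. Moreover, for every $\varphi\in L^1(\pi)$,
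\[
\frac1T\int_0^T\varphi(X_t)\,\dd t\to\pi(\varphi)\qquad\text{almost surely}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofgeneral}.\end{proof}

The origin is an atom of $\pi$, so the theorem applies to a sampler started in the null model with $V_0\sim\nu$.

\subsection{Theoretical aspects of the Sticky Zig-Zag sampler}
\begin{theorem}\label{thm:zz}
Consider the Sticky Zig-Zag sampler.
\begin{enumerate}
\item[(a)] $\|P_t(z,\cdot)-\mu\|_\TV\to0$ for $\mu$-almost every $z$, and in particular for every $z=(0,v)$.
\item[(b)] If $\nabla\Psi$ is exact and $\Psi(x)-(d-2)\log|x|\to\infty$ as $|x|\to\infty$, then this holds for every $z$, and $\mu$ is the unique stationary law.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:zzerg}.\end{proof}

Part (b) contains Theorem~2.3 of \citet{BGMS}. To state a rate, define the radial derivative and the local oscillation of the gradient,
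\[
\partial_r\Psi(x)=\frac{\langle x,\nabla\Psi(x)\rangle}{|x|}\le|\nabla\Psi(x)|_\alpha,\qquad
\omega(x)=\sup_{|y-x|\le1}|\nabla\Psi(y)-\nabla\Psi(x)| .
\]
\begin{assumption}\label{ass:tails}
As $|x|\to\infty$:
\begin{enumerate}
\item[(T1)] $\liminf\partial_r\Psi(x)>0$, and $|\nabla\Psi(x)|$ grows at most polynomially;
\item[(T2)] $\omega(x)\le C\,\partial_r\Psi(x)+o(|\nabla\Psi(x)|_\alpha)$, and $\gamma_i(x)=O(|\nabla\Psi(x)|_\alpha)$ for all $i$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass:tails} there are $C,\rho>0$ such that the Sticky Zig-Zag sampler satisfies
\begin{equation}\label{eq:L2}
\|P_tf-\mu(f)\|\le Ce^{-\rho t}\|f-\mu(f)\|,\qquad f\in L^2(\mu),\ t\ge0 .
\end{equation}
If $\nabla\Psi$ is exact, then in addition, for every $z=(x,v)$ and $t\ge0$,
\begin{equation}\label{eq:TV}
\|P_t(z,\cdot)-\mu\|_\TV\le Ce^{\Psi(x)-\rho t}.
\end{equation}
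\end{theorem}
\begin{proof}See Appendix~\ref{app:zzexp}.\end{proof}

\begin{remark}\emph{(Central limit theorem.)}
For a stationary ergodic Markov process, the central limit theorem for time averages holds for all functions in the range of the $L^2$ generator \citep[Theorem~2.1]{Bhat}. Under \eqref{eq:L2} the integral $\int_0^\infty P_t(f-\mu(f))\,\dd t$ converges, so this range contains $f-\mu(f)$ for every $f\in L^2(\mu)$.
\end{remark}

\subsection{Extension: the sticky Bouncy Particle sampler}
By Theorem~\ref{thm:general}, the position of the sticky Bouncy Particle sampler converges for every $\lref\ge0$. The next result concerns the whole process. Bounces preserve $|v|$, so without refreshment we take $\nu$ uniform on the sphere.

\begin{theorem}\label{thm:bps}
Consider the sticky Bouncy Particle sampler.
\begin{enumerate}
\item[(a)] If $\lref>0$, then $\|P_t(z,\cdot)-\mu\|_\TV\to0$ for $\mu$-almost every $z$. If also (T1) holds, then \eqref{eq:L2} holds.
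\item[(b)] Let $\lref=0$, $d\ge2$ and let $\nu$ be uniform on the sphere. If $\Psi\in C^2$ and $\Psi(x)\to\infty$ as $|x|\to\infty$, then $\|P_t(z,\cdot)-\mu\|_\TV\to0$ for $\mu$-almost every $z$.
\item[(c)] In the setting of (b), $\int\|P_t(z,\cdot)-\mu\|_\TV\,\mu(\dd z)\ge c/t$ for all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bps}.\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Convex potentials}
Let $\Psi$ be convex and let $\nabla\Psi$ be a selection of subgradients. Integrability gives $\Psi(x)\ge c|x|-C$, and convexity gives $\langle x,\nabla\Psi(x)\rangle\ge\Psi(x)-\Psi(0)$. Hence Assumption~\ref{ass:tails} holds whenever $\omega$ and the $\gamma_i$ are bounded. This covers linear, logistic and quantile regression with Laplace slabs and an arbitrary design matrix. These potentials are not differentiable, and so violate \eqref{eq:old}.

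\subsection{Gaussian slabs}
Let $\Psi(x)=L(x)+|x|^2/(2\sigma^2)$, where $L$ is Lipschitz, or convex with $|\nabla L(x)|\le C(1+|x|)$. Then $\partial_r\Psi(x)\ge c|x|$ for large $|x|$, and $\omega(x)=O(|x|)$. Assumption~\ref{ass:tails} therefore holds as soon as $\gamma_i(x)=O(|x|)$. This includes non-convex models such as regression with Student errors. It also includes the first three examples of \citet{BGMS}, among them logistic regression with subsampling.

\subsection{Targets on which the ordinary samplers fail}
For $\Psi(x)=\max(|x_1|,|x_2|)$ the canonical Zig-Zag process is reducible \citep[Example~1]{BRZ}. Its sticky version satisfies \eqref{eq:TV} for all $\kappa_1,\kappa_2>0$. For $\Psi(x)=|x|^2/2$ the Bouncy Particle sampler without refreshment conserves angular momentum. Its sticky version is ergodic by Theorem~\ref{thm:bps}(b).

Some growth condition is needed in Theorem~\ref{thm:zz}(b). The gradient of the ridge potential $|x_1-x_2|^{3/2}(1+(x_1+x_2)^2)$ of \citet[Example~3]{BRZ} vanishes on the diagonal. The canonical sticky process started at $x=v=(1,1)$ therefore moves to infinity in a straight line. Part (a) still applies.

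\section{Discussion}\label{sec:discussion}
The constants in \eqref{eq:L2} and \eqref{eq:TV} are obtained by routing trajectories through the null model, and our proof gives no useful control of their dependence on $d$. In particular it does not establish the dimension scalings that \citet{BGMS} derive heuristically. We do not assert the Feller property, since the rates may be discontinuous, and we do not use it. For the Bouncy Particle sampler we obtain convergence only from almost every starting point, and we do not know whether the order $1/t$ in Theorem~\ref{thm:bps}(c) is attained. The sticky Boomerang sampler has curved trajectories and is not covered.

\begin{thebibliography}{99}\small
\bibitem[Andrieu et al.(2021)]{ADNR} C.~Andrieu, A.~Durmus, N.~N\"usken and J.~Roussel (2021). Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31.
\bibitem[Andrieu and Livingstone(2021)]{AL} C.~Andrieu and S.~Livingstone (2021). Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49.
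\bibitem[Bhattacharya(1982)]{Bhat} R.~N.~Bhattacharya (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60.
\bibitem[Bierkens et al.(2023a)]{BGMS} J.~Bierkens, S.~Grazzi, F.~van der Meulen and M.~Schauer (2023a). Sticky PDMP samplers for sparse and local inference problems. \emph{Stat. Comput.} 33. Numbering as in arXiv:2103.08478.
\bibitem[Bierkens et al.(2023b)]{BGRS} J.~Bierkens, S.~Grazzi, G.~O.~Roberts and M.~Schauer (2023b). Methods and applications of PDMP samplers with boundary conditions. arXiv:2303.08023.
\bibitem[Bierkens et al.(2019)]{BRZ} J.~Bierkens, G.~O.~Roberts and P.-A.~Zitt (2019). Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.} 29.
\bibitem[Bolte and Pauwels(2021)]{BP} J.~Bolte and E.~Pauwels (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188.
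\bibitem[Bouchard-C\^ot\'e et al.(2018)]{BVD} A.~Bouchard-C\^ot\'e, S.~J.~Vollmer and A.~Doucet (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem[Chevallier et al.(2023)]{CFS} A.~Chevallier, P.~Fearnhead and M.~Sutton (2023). Reversible jump PDMP samplers for variable selection. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem[Chevallier et al.(2024)]{CPWF} A.~Chevallier, S.~Power, A.~Q.~Wang and P.~Fearnhead (2024). PDMP Monte Carlo methods for piecewise smooth densities. \emph{Adv. in Appl. Probab.} 56.
\bibitem[Datko(1970)]{Datko} R.~Datko (1970). Extending a theorem of A.~M.~Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.} 32.
\bibitem[Davis(1993)]{Davis} M.~H.~A.~Davis (1993). \emph{Markov Models and Optimization}. Chapman \& Hall.
\bibitem[Deligiannidis et al.(2019)]{DBD} G.~Deligiannidis, A.~Bouchard-C\^ot\'e and A.~Doucet (2019). Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.} 47.
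\bibitem[Dolbeault et al.(2015)]{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser (2015). Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367.
\bibitem[Durmus et al.(2020)]{DGM} A.~Durmus, A.~Guillin and P.~Monmarch\'e (2020). Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.} 30.
\bibitem[Eberle et al.(2025)]{EGHLM} A.~Eberle, A.~Guillin, L.~Hahn, F.~L\"orler and M.~Michel (2025). Convergence of non-reversible Markov processes via lifting and flow Poincar\'e inequality. arXiv:2503.04238.
\bibitem[Goldman et al.(2022)]{GSS} J.~V.~Goldman, T.~Sell and S.~S.~Singh (2022). Gradient-based Markov chain Monte Carlo for Bayesian inference with non-differentiable priors. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Lu and Wang(2022)]{LW} J.~Lu and L.~Wang (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32.
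\bibitem[Shiba et al.(2026)]{SHK} H.~Shiba, L.~Hardcastle and K.~Kamatani (2026). Sticky manifold piecewise deterministic Monte Carlo for Bayesian model averaging. arXiv:2611.17008.
\end{thebibliography}

\appendix
\section{Details for general sticky samplers}\label{app:general}
\subsection{Time reversal and stationarity}\label{app:reversal}
\begin{lemma}\label{lem:free}
Let all $v_i\neq0$. Reversing time on $[0,t]$ maps the law of the free process with velocity $v$, started from $m$, to the law of the free process with velocity $-v$, started from $m$. In particular $m$ is invariant and
\begin{equation}\label{eq:freerev}
m(\dd x)F^{-v}_t(x,\dd y)=m(\dd y)F^v_t(y,\dd x).
\end{equation}
\end{lemma}
\begin{proof}
By independence and symmetry we may take $d=1$ and $v>0$. For $a\le b$ consider the path on $\R$ that equals $v(s-a)$ for $s<a$, $0$ on $[a,b]$, and $v(s-b)$ for $s>b$. Give these paths the measure $\kappa v^2e^{-\kappa v(b-a)}\dd a\,\dd b$. Both $a$ and $b$ have marginal $v$ times Lebesgue measure, and $\{a\le0\le b\}$ has mass $1/\kappa$. So the position at time $0$ has law $m$. Given this position the future is the free process, since the exponential law is memoryless. Time reversal changes $v$ to $-v$ and $(a,b)$ to $(t-b,t-a)$, and the latter map preserves the measure.
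\end{proof}

\begin{lemma}\label{lem:rev}
Suppose that $\nu$ is symmetric with $\nu(v_i=0)=0$ for all $i$, that $\lambda$ is bounded on bounded sets, and that the process does not explode. Suppose that for each $x$ the measure $\nu(\dd v)q(x,v,\dd v')$ is invariant under $(v,v')\mapsto(-v',-v)$, and that
\begin{equation}\label{eq:balance}
\lambda(x,v)-\lambda(x,-v)=\langle v,\nabla\Psi(x)\rangle_\alpha .
\end{equation}
Then $e^{-\Psi}m\otimes\nu$ is stationary, whether or not it is finite. The process started from it has the same law on $[0,t]$ as $(X_{t-s},-V_{t-s})_{0\le s\le t}$, up to the values at jump times.
\end{lemma}
\begin{proof}
Let $\Theta f(x,v)=f(x,-v)$. We take adjoints of nonnegative kernels with respect to $e^{-\Psi}m\otimes\nu$. By hypothesis $q^*=\Theta q\Theta$. Let $S_t$ be the kernel of the free process killed at rate $\lambda$. Since $m$ is invariant for the free process, almost every free path spends no time in the $m$-null set where $\nabla\Psi$ is not the gradient within the current sub-model. Along such a path \eqref{eq:balance} gives
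\[
e^{-\Psi(X_0)-\int_0^t\lambda(X_s,v)\dd s}=e^{-\Psi(X_t)-\int_0^t\lambda(X_s,-v)\dd s}.
\]
By Lemma~\ref{lem:free}, $S_t^*=\Theta S_t\Theta$. Decomposing according to the velocity jumps,
\[
P_t=\sum_{k\ge0}\int_{s_0+\dots+s_k=t}S_{s_0}qS_{s_1}\cdots qS_{s_k},
\]
so $P_t^*=\Theta P_t\Theta$. Thus $P_t^*1=1$, which is stationarity. The Markov property extends the reversal to all finite-dimensional distributions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
The speed $|V_t|$ changes only at refreshments, which occur at a constant rate, and all rates are bounded on bounded sets. So neither process explodes. Equation \eqref{eq:balance} follows from $a^+-(-a)^+=a$. For a flip $v'$ of component $i$ we have $\lambda_i(x,-v')=\lambda_i(x,v)$. For a bounce, $v\mapsto-\mathsf R_xv$ preserves $\nu$ and $\langle v,n(x)\rangle$. Finally $\nu(\dd v)r_x(v,\dd v')$ is symmetric and invariant under $(v,v')\mapsto(-v,-v')$. Hence Lemma~\ref{lem:rev} applies.
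\end{proof}

\subsection{Comparison with the null model}
Assumption~\ref{ass:general} is in force for the rest of this appendix. For $R\ge1$ put
\[
\tau=R^2,\qquad K_R=\{x:|x|_\infty\le R\},\qquad \cV_R=\{v\in\cV:R^{-1}\le|v_i|\le R\text{ for all }i\}.
\]
\begin{lemma}\label{lem:key}
Let $(Z_s)_{|s|\le\tau}$ be stationary with law $\mu$, and let $(u_s)_{|s|\le\tau}$ be bounded Borel functions such that
\begin{equation}\label{eq:conserved}
\EE\,|u_t(Z_t)-u_s(Z_s)|^2\le\delta\qquad\text{for }-\tau\le s\le t\le\tau .
\end{equation}
Then, with $C_R$ depending only on $R$ and the sampler,
\[
\int_{K_R\times\cV_R}|u_0(x,v)-u_r(0,v)|^2\,\dd\mu\le C_R\,\delta\qquad\text{for all }|r|\le\tau .
\]
\end{lemma}
\begin{proof}
For $v\in\cV_R$ let $D_v=\{y:-2\tau\le y_i/v_i\le0\text{ for all }i\}$. A free path started in $D_v$ stays in $K_{2\tau R}$ up to time $2\tau$. On this box, $\lambda(\cdot,v)$ is at most some $\Lambda$, uniformly in $v\in\cV_R$, and $\dd\pi/\dd m$ is bounded above and away from zero. By considering the event that the velocity does not jump, we get $P_t((y,v),\dd x\times\{v\})\ge e^{-2\tau\Lambda}F^v_t(y,\dd x)$ for $y\in D_v$ and $t\le2\tau$. So \eqref{eq:conserved} implies, for $-\tau\le s\le t\le\tau$,
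\begin{equation}\label{eq:step}
\int_{\cV_R}\nu(\dd v)\int_{D_v}m(\dd y)\int F^v_{t-s}(y,\dd x)\,|u_t(x,v)-u_s(y,v)|^2\le C_R\delta .
\end{equation}
Let $p=\exp(-2\tau R\sum_i\kappa_i)$. From $y\in D_v$ every coordinate reaches zero by time $2\tau$, and with probability at least $p$ each holding time exceeds $2\tau$. Hence $F^v_{2\tau}(y,\{0\})\ge p$. Likewise $F^v_t(0,\{0\})\ge p$ for $t\le2\tau$. Since $0\in D_v$ and $m(\{0\})>0$, \eqref{eq:step} gives
\begin{equation}\label{eq:step2}
\int_{\cV_R}\!\int_{D_v}|u_{-\tau}(y,v)-u_\tau(0,v)|^2\,m(\dd y)\nu(\dd v)\le C_R\delta,\qquad
\int_{\cV_R}|u_\tau(0,v)-u_r(0,v)|^2\,\nu(\dd v)\le C_R\delta .
\end{equation}
If $x\in K_R$, then $|x_i/v_i|\le\tau$ for all $i$, so $F^{-v}_\tau(x,D_v)=1$. By \eqref{eq:freerev}, the measure $\ind_{K_R}(x)m(\dd x)F^{-v}_\tau(x,\dd y)$ is therefore at most $\ind_{D_v}(y)m(\dd y)F^v_\tau(y,\dd x)$. Its $x$-marginal is $\ind_{K_R}m$. Against this measure and $\ind_{\cV_R}\nu$ we integrate the square of
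\[
|u_0(x,v)-u_r(0,v)|\le|u_0(x,v)-u_{-\tau}(y,v)|+|u_{-\tau}(y,v)-u_\tau(0,v)|+|u_\tau(0,v)-u_r(0,v)| .
\]
The first term is controlled by \eqref{eq:step} with $(s,t)=(-\tau,0)$, and the other two by \eqref{eq:step2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:proofgeneral}
Let $h_t=P_t^*h$ be the density of $Z_t$. Both $P_t^*$ and conditional expectation are contractions of $L^1(\mu)$, so we may assume that $h$ is bounded. Then $0\le h_t\le\|h\|_\infty$.

For the stationary process and $s\le s'$ we have $\EE[h_{t+s}(Z_s)\mid Z_{s'}]=h_{t+s'}(Z_{s'})$. So $u_s=h_{t+s}$ satisfies \eqref{eq:conserved} with $\delta=\|h_{t-\tau}\|^2-\|h_{t+\tau}\|^2$. This tends to zero as $t\to\infty$, because $\|h_t\|$ is nonincreasing. Also $\mu(K_R\times\cV_R)\to1$ as $R\to\infty$. Lemma~\ref{lem:key} and boundedness thus give, for every fixed $r$,
\begin{equation}\label{eq:decouple}
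\int|h_t(x,v)-h_{t+r}(0,v)|\,\dd\mu\to0,\qquad\text{and hence}\qquad\|h_{t+r}-h_t\|_{L^1}\to0 .
\end{equation}
By the mean ergodic theorem for the contraction $P_1^*$, the averages $a_k=k^{-1}\sum_{j<k}h_j$ converge in $L^2$ to some $h_\infty=P_1^*h_\infty$. For integer $t$,
\[
\|h_t-h_\infty\|_{L^1}\le\frac1k\sum_{j<k}\|h_t-h_{t+j}\|_{L^1}+\|a_k-h_\infty\|_{L^1}.
\]
Letting $t\to\infty$ and then $k\to\infty$ shows that $h_t\to h_\infty$ along the integers. By \eqref{eq:decouple}, $h_\infty$ is a function of $v$ alone and $P_r^*h_\infty=h_\infty$ for all $r\ge0$. By contraction, $h_t\to h_\infty$ in $L^1$ along the reals.

By the compensation formula, $A\in\cJ$ if and only if $t\mapsto\ind_A(V_t)$ is $\PP_\mu$-almost surely constant. We have $\EE_\mu[h_\infty(V_0)\mid Z_t]=h_\infty(V_t)$, and $h_\infty(V_0)$ and $h_\infty(V_t)$ have the same second moment. So they are almost surely equal. As $V$ is piecewise constant, $h_\infty$ is $\cJ$-measurable. For $A\in\cJ$ the integral $\mu(\ind_Ah_t)$ does not depend on $t$. Hence $h_\infty=\EE_\mu[h\mid\cJ]$. Conversely, every $\cJ$-measurable density is stationary, which proves the uniqueness statement.

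Finally, by Birkhoff's theorem the time averages of $\varphi(X_t)$ converge to a shift-invariant $Y$, both $\PP_\mu$-almost surely and in $L^1$. For every bounded density $h$ we have $\mu(h_t\varphi)\to\pi(\varphi)$, so $\EE_\mu[h(Z_0)Y]=\pi(\varphi)$. Thus $\EE_\mu[Y\mid Z_0]=\pi(\varphi)$. By shift invariance and the Markov property, $\EE_\mu[Y\mid Z_s,\,s\le t]=\pi(\varphi)$ for all $t$. Letting $t\to\infty$ gives $Y=\pi(\varphi)$. \qed

\subsection{Deterministic starting points}
Let $N_t(z,\cdot)$ be the part of $P_t(z,\cdot)$ that is singular with respect to $\mu$, and let $\zeta_t(z)$ be its mass. As $\mu$ is stationary, absolute continuity is preserved by $P_r$. Therefore $\zeta_{t+r}\le N_t\zeta_r$, and $\zeta_t$ decreases to a limit $\zeta$.

\begin{lemma}\label{lem:points}
Let $\cJ$ be trivial. If $\zeta(z)=0$, then $\|P_t(z,\cdot)-\mu\|_\TV\to0$. If $\mu(\zeta<1)>0$, then $\zeta=0$ almost everywhere.
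\end{lemma}
\begin{proof}
The first claim follows by applying Theorem~\ref{thm:general} to the absolutely continuous part of $P_t(z,\cdot)$ for large $t$. For the second, $\zeta\le N_t\zeta\le P_t\zeta$, and integration gives $\zeta=P_t\zeta$ almost everywhere. Comparing second moments, $\zeta(Z_t)=\zeta(Z_0)$ under $\PP_\mu$. So $\zeta\mu$ is stationary, and by Theorem~\ref{thm:general} $\zeta$ equals a constant $a<1$ almost everywhere. For almost every $z$ we have $P_k(z,\{\zeta\ne a\})=0$ for all integers $k$. Hence $a\le a\,\zeta_k(z)\to a^2$, and $a=0$.
\end{proof}

\subsection{A criterion for exponential convergence}
Suppose that $\mu(\lambda+|v|)<\infty$. We call $w(x,v)$ a \emph{weight} if $\frac12\le w\le\frac32$, $w$ is $C^1$ in $x$, and $\langle v,\nabla_xw\rangle_\alpha$ is $\mu$-integrable. With primes denoting evaluation at $(x,v')$, define for bounded $f$
\begin{equation}\label{eq:form}
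\cE_w(f)=\int\Big(f^2\langle v,\nabla_xw\rangle_\alpha+\int q(x,v,\dd v')\big[(w'-w)f'^2+w(f'-f)^2\big]\Big)\dd\mu .
\end{equation}
\begin{lemma}\label{lem:energy}
For bounded Borel $f$ and $f_s=P_sf$, we have $\int_0^T\cE_w(f_s)\,\dd s\le\mu(wf^2)$ for all $T$.
\end{lemma}
\begin{proof}
Let $\hat q$ be the intensity of all jumps, that is, of velocity changes and releases. Put $H(s,z)=f_{T-s}(z)$. Conditioning on the first jump shows that $H$ is absolutely continuous along the deterministic flow, with derivative $-\int\hat q(z,\dd z')(H'-H)$. The compensator of $(wH^2)(s,Z_s)$ therefore has density
\[
H^2\langle v,\nabla_xw\rangle_\alpha+\int\hat q(z,\dd z')\big[w'H'^2-wH^2-2wH(H'-H)\big].
\]
The bracket equals $(w'-w)H'^2+w(H'-H)^2$. For a release $w'=w$, so the bracket is nonnegative. All terms are integrable under $\PP_\mu$. Taking expectations gives $\mu(wf^2)-\mu(wf_T^2)\ge\int_0^T\cE_w(f_s)\,\dd s$.
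\end{proof}

For $s\ge\tau$ put $\delta_s=\|f_{s-\tau}\|^2-\|f_{s+\tau}\|^2$. The functions $u_r=f_{s-r}$ make $u_r(Z_r)$ a martingale, so they satisfy \eqref{eq:conserved} with $\delta=\delta_s$.

\begin{proposition}\label{prop:gap}
Suppose that the following hold for all bounded Borel $f$, with $w,c,C,R_0,C_R$ independent of $f$.
\begin{enumerate}
\item[(i)] For some weight $w$, $\ \cE_w(f)\ge c\|f\|^2-C\|\ind_{K_{R_0}}f\|^2$.
\item[(ii)] For all large $R$ and all $s\ge\tau$ there is a number $c_s$ with $\|\ind_{K_R}(f_s-c_s)\|^2\le C_R\,e_s$, where $e_s=\delta_s+\cE_1(f_s)$.
\end{enumerate}
Then \eqref{eq:L2} holds.
\end{proposition}
\begin{proof}
By density we may take $f$ bounded with $\mu(f)=0$. Let $R\ge R_0$ be large and $\pi(K_R)\ge\frac12$. As $\mu(f_s)=0$, we have $\frac12|c_s|\le(C_Re_s)^{1/2}+\pi(K_R^c)^{1/2}\|f_s\|$. Hence
\[
\|\ind_{K_R}f_s\|^2\le18\,C_Re_s+8\,\pi(K_R^c)\|f_s\|^2 ,\qquad s\ge\tau.
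\]
Telescoping, and Lemma~\ref{lem:energy} with $w=1$, give $\int_\tau^\infty e_s\,\dd s\le(2\tau+1)\|f\|^2$. Fix $R$ so that $8C\pi(K_R^c)\le c/2$, with $c,C$ from (i). Then (i) and Lemma~\ref{lem:energy} yield
\[
\frac c2\int_0^T\|f_s\|^2\,\dd s\le\Big(\frac32+C\tau+18\,CC_R(2\tau+1)\Big)\|f\|^2\qquad\text{for all }T.
\]
The left side is at least $\frac c2T\|f_T\|^2$. So $\|P_Tf\|\le\frac12\|f\|$ for some $T$ independent of $f$, and \eqref{eq:L2} follows by iteration.
\end{proof}

Integrating (T1) along almost every ray and using continuity, we get
\begin{equation}\label{eq:linear}
\Psi(x)\ge c|x|-C .
\end{equation}
So under (T1) all functions of polynomial growth are $\pi$-integrable. In particular $\mu(\lambda+|v|)<\infty$ in Theorems~\ref{thm:exp} and~\ref{thm:bps}(a).

\section{Details of the Sticky Zig-Zag sampler}\label{app:zz}
\subsection{A bound on the transition density}
Fix a starting point $z=(x,v)$ and let $\ell(s)=x+sv$. Let $\sigma_i\ge0$ be the first time at which coordinate $i$ flips or is frozen. Put
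\[
\bar\kappa=\max(1,\kappa_1,\dots,\kappa_d),\qquad
\Lambda_r=\max\big(1,\ \sup\{\lambda_i(y,v'):|y-x|_\infty\le r,\ v'\in\cV,\ i\le d\}\big).
\]
\begin{lemma}\label{lem:density}
Let $\nabla\Psi$ be exact, let $I\sqcup J=\{1,\dots,d\}$ and $0<r\le t$. Let $B$ be the event that $\sigma_i\le r$ for all $i\in I$ and $\sigma_j>t$ for all $j\in J$. Then, for each $v'\in\{-1,1\}^I$,
\[
\PP_z\big(B,\ (X_t)_I\in\dd y,\ (V_t)_I=v'\big)\le(\bar\kappa\Lambda_r)^{|I|}\,e^{\Psi(x)-\Psi(y,\ell_J(t))}\,m_I(\dd y).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: change of measure.} Let $Q=\bigotimes_iQ_i$ be the law on $[0,t]$ of the sampler with $\Psi=0$ and $\gamma_i=1$, started at $z$. Its coordinates are independent. Let $M_i$ be the law of its $i$th coordinate when started from $m_i$ times counting measure on $\{-1,1\}$. By Lemma~\ref{lem:rev}, $M_i$ is stationary and invariant under time reversal with velocity flip. The likelihood ratio of $\PP_z$ with respect to $Q$ is $W=\prod_iW_i$, where
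\[
W_i=\prod_{s\text{ flip time of }i}\lambda_i(Z_{s-})\ \exp\int_0^t\big(\ind_{i\in\alpha(X_s)}-\lambda_i(Z_s)\big)\dd s .
\]
Let $\check W_i$ be the same functional of the reversed path. The rate $\lambda_i$ depends on the velocity only through $v_i$, so each flip contributes the same factor to $W_i$ and $\check W_i$. By \eqref{eq:balance} and \eqref{eq:exact},
\[
W=e^{\Psi(x)-\Psi(X_t)}\prod_i\check W_i .
\]
On $B$, a coordinate $j\in J$ follows $\ell_j$ and $\check W_j\le e^t$, while $Q_j(\sigma_j>t)\le e^{-t}$. For $i\in I$ we have $\check W_i\le\Lambda_re^{\sigma_i}\check W_i^+$ on $B$. Here $\check W_i^+$ collects the factors of $\check W_i$ that come from the original time interval $(\sigma_i,t]$.

\emph{Step 2: one coordinate.} Fix $i\in I$ and suppose $v_i=1$; the other case is symmetric. Let $s_*\in[0,\infty]$ be the time at which coordinate $i$ would freeze if it never flipped. Under $e^{\sigma_i}Q_i$, the time $\sigma_i$ has density $1$ on $(0,s_*)$, where the state is $(\ell_i(\sigma_i),-1)$. If $s_*<\infty$, it also has an atom of mass $1$ at $s_*$, where the state is frozen with velocity $+1$.

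Now consider, under $M_i$, paths $\xi$ with $\xi(0)\ge x_i$. The function $\xi-\ell_i$ is continuous and nonincreasing. Let $\eta_i=\inf\{s:\xi(s)<\ell_i(s)\}$. For $s\in(0,s_*)$ and small $\eps$, the paths that at time $s$ lie in $(\ell_i(s),\ell_i(s)+2\eps)$ with velocity $-1$ have mass $2\eps$. A fraction $e^{-\eps}$ of them do not flip before $s+\eps$, and these cross $\ell_i$ during $(s,s+\eps)$. So the law of $\eta_i$, restricted to crossings with velocity $-1$, dominates $2\,\dd s$ on $(0,s_*)$. The paths that are frozen with velocity $+1$ at time $s_*$ have mass $1/\kappa_i$, and they have $\eta_i=s_*$.

Let $H_i$ be the set of paths with $\eta_i\le r$ that cross in one of these two ways. Let $\Phi_i\xi=\min(\xi,\ell_i)$, the path that follows $\ell_i$ until $\eta_i$ and $\xi$ afterwards. The strong Markov property at $\sigma_i$ and at $\eta_i$ gives the inequality of measures
\[
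\ind_{\sigma_i\le r}\,e^{\sigma_i}Q_i\le\bar\kappa\,(\ind_{H_i}M_i)\circ\Phi_i^{-1}.
\]

\emph{Step 3: integration.} On $H_i$ the paths $\xi_i$ and $\Phi_i\xi_i$ end in the same state. By Steps 1 and 2, the probability in the lemma is at most
\[
(\bar\kappa\Lambda_r)^{|I|}e^{\Psi(x)-\Psi(y,\ell_J(t))}\int\ind\{\xi\text{ ends in }\dd y\times\{v'\}\}\prod_{i\in I}\ind_{H_i}\check W_i^+\ \bigotimes_{i\in I}M_i(\dd\xi_i),
\]
where $\check W_i^+$ is evaluated on the path $((\Phi_i\xi_i)_{i\in I},\ell_J)$. Read $\xi$ backwards from time $t$. Its law is again $\bigotimes_{i\in I}M_i$. The position $(\Phi_i\xi_i)(s)$ is a function of $s$ and $\xi_i(s)$. On $H_i$, we have $s>\eta_i$ exactly when $v_i(\xi_i(s)-\ell_i(s))<0$.

Hence on $\prod_iH_i$ the product $\prod_i\check W_i^+$ is the likelihood ratio for the following change of the flip rates of the reversed process. While $v_i(\xi_i(s)-\ell_i(s))<0$, coordinate $i$ flips at the rate $\lambda_i$, evaluated at the position $((\Phi_k\xi_k(s))_{k\in I},\ell_J(s))$ and at its own reversed velocity. Otherwise its rate is unchanged. These rates are predictable for the reversed process. So the likelihood ratio has mean at most one, given the initial state of that process. The integral is therefore at most $m_I(\dd y)$.
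\end{proof}

\subsection{Ergodicity}\label{app:zzerg}
\begin{proof}[Proof of Theorem~\ref{thm:zz}]
(a) The function $e^{-\Psi}$ is integrable on the $i$th axis, so $\partial_i\Psi$ takes both signs on sets of positive $\pi$-measure. Thus $\int\lambda_i(x,v)\pi(\dd x)>0$ for all $i$ and $v$, and $\cJ$ is trivial. Each $(0,v)$ is an atom of $\mu$, so $P_t((0,v),\cdot)\ll\mu$. Lemma~\ref{lem:points} applies.

(b) We show that all $\sigma_i$ are finite $\PP_z$-almost surely. Otherwise there are $r$ and $I\sqcup J$ with $J\ne\emptyset$ such that, with positive probability, $\sigma_i\le r$ on $I$ and $\sigma_j=\infty$ on $J$. By Lemma~\ref{lem:density} and the bound on the speed, this probability is at most a constant times
\begin{equation}\label{eq:escape}
g_J(t)=\int_{|y-x_I|_\infty\le t}e^{-\Psi(y,\ell_J(t))}\,m_I(\dd y),\qquad\text{for every }t\ge r.
\end{equation}
If $|J|=1$, then $\int_r^\infty g_J(t)\,\dd t\le\int e^{-\Psi}\dd m<\infty$. If $|J|\ge2$, the domain in \eqref{eq:escape} has mass $O(t^{d-2})$. On it $|(y,\ell_J(t))|\ge t-|x|$, so the integrand is uniformly $o(t^{2-d})$. In both cases $\liminf g_J(t)=0$, a contradiction.

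By Lemma~\ref{lem:density} with $J=\emptyset$ and $r=t$, the law of $Z_t$ on $\{\max_i\sigma_i\le t\}$ is absolutely continuous. Hence $\zeta(z)=0$, and Lemma~\ref{lem:points} gives convergence. Uniqueness follows by integrating over $z$.
\end{proof}

\subsection{Exponential ergodicity}\label{app:zzexp}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Condition (i) of Proposition~\ref{prop:gap}.} Let $b$ be a bounded $C^1$ vector field whose derivative grows at most polynomially. For small $\eps$, $w=1-\eps\langle b(x),v\rangle$ is a weight. Fix $x$, $i\in\alpha$ and the components of $v$ other than $v_i$. Write $f_\pm$ and $\lambda_\pm$ for the values of $f$ and $\lambda_i$ at $v_i=\pm1$. Then $\lambda_+-\lambda_-=\partial_i\Psi$ and $\Gamma_i:=\lambda_++\lambda_-=|\partial_i\Psi|+2\gamma_i$. The two flips of $v_i$ contribute to the integrand of \eqref{eq:form} at least
\begin{align*}
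2\eps b_i(\lambda_+f_-^2-\lambda_-f_+^2)+\tfrac12\Gamma_i(f_+-f_-)^2
&=\eps b_i\partial_i\Psi\,(f_+^2+f_-^2)+\Gamma_i\big[\eps b_i(f_-^2-f_+^2)+\tfrac12(f_+-f_-)^2\big]\\
&\ge(\eps b_i\partial_i\Psi-\eps^2b_i^2\Gamma_i)(f_+^2+f_-^2).
\end{align*}
The last step uses $|\eps b_i(f_-^2-f_+^2)|\le\frac12(f_+-f_-)^2+\eps^2b_i^2(f_+^2+f_-^2)$. Therefore
\begin{equation}\label{eq:zzdrift}
\cE_w(f)\ge\eps\int f^2\Big(\langle b,\nabla\Psi\rangle_\alpha-\sum_{i,j}|\partial_jb_i|-\eps\sum_{i\in\alpha}b_i^2\Gamma_i\Big)\dd\mu .
\end{equation}
Let $G$ be the convolution of $\nabla\Psi$ with a smooth probability density supported in the unit ball. Then $|G-\nabla\Psi|\le\omega$ and $|\partial_jG_i|\le C\omega$. For $\beta>0$ choose
\[
b_i(x)=\frac{x_i}{\sqrt{1+|x|^2}}+\beta\tanh G_i(x).
\]
Since $a\tanh a\ge|a|-1$, we have $\partial_i\Psi\tanh G_i\ge|\partial_i\Psi|-1-2\omega$. So, as $|x|\to\infty$,
\[
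\langle b,\nabla\Psi\rangle_\alpha-\sum_{i,j}|\partial_jb_i|\ge(1-o(1))\,\partial_r\Psi+\beta|\nabla\Psi|_\alpha-C\beta(1+\omega)-o(1),
\]
with $C$ independent of $\beta$. By (T1) and (T2), for small $\beta$ this is at least $\frac12\partial_r\Psi+\frac\beta2|\nabla\Psi|_\alpha$ for all large $|x|$. By (T2), the last sum in \eqref{eq:zzdrift} is $O(|\nabla\Psi|_\alpha)$. For small $\eps$ the bracket in \eqref{eq:zzdrift} is thus at least a positive constant outside some $K_{R_0}$. It is bounded on $K_{R_0}$. This proves (i).

\emph{Condition (ii).} Here $\cV_R=\cV$. Fix $v_0\in\cV$. By Theorem~\ref{thm:zz}(a), for all large $R$ we have $P_\tau((0,v),\{(0,v_0)\})>0$ for every $v$. Apply \eqref{eq:conserved} to $u_r=f_{s-r}$ at times $0$ and $\tau$, on the event $\{Z_0=(0,v),\,Z_\tau=(0,v_0)\}$. This gives $|f_s(0,v)-c_s|^2\le C_R\delta_s$ with $c_s=f_{s-\tau}(0,v_0)$. Lemma~\ref{lem:key} with $r=0$ now gives (ii), and \eqref{eq:L2} follows.

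\emph{Total variation.} Let $t\ge2|x|$ and apply Lemma~\ref{lem:density} with $r=t$. The events $B$ for the different sets $I$ partition the sample space, and $\Lambda_t\le C(1+t)^p$ for some $p$. For $J\neq\emptyset$ we have $|\ell_J(t)|\ge t/2$, so \eqref{eq:linear} gives $g_J(t)\le C(1+t)^de^{-ct/2}$. Hence, with $k=pd+d$,
\[
P_t(z,\cdot)=h\mu+\eta,\qquad 0\le h\le C(1+t)^ke^{\Psi(x)},
\]
where $\eta$ is a nonnegative measure of mass at most $C(1+t)^ke^{\Psi(x)-ct/2}$. The bound \eqref{eq:L2} also holds for $P_t^*$. Running the process for a further time $t$, we get
\[
\|P_{2t}(z,\cdot)-\mu\|_\TV\le C(1+t)^ke^{\Psi(x)}\big(e^{-\rho t}+e^{-ct/2}\big).
\]
After decreasing $\rho$, this is \eqref{eq:TV} for times at least $4|x|$. For earlier times, \eqref{eq:linear} makes the right side of \eqref{eq:TV} at least one, provided $\rho\le c/4$ and $C$ is large.
\end{proof}

\section{Details of the sticky Bouncy Particle sampler}\label{app:bps}
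\subsection{With refreshment}
\begin{proof}[Proof of Theorem~\ref{thm:bps}(a)]
When no coordinate is frozen, $r_x(v,\cdot)=\nu$. So $\cJ$ is trivial. From $(0,v)$ there is a positive probability of exactly one refreshment and no release in $[0,1]$. On this event the law of $Z_1$ is absolutely continuous with respect to $\delta_0\otimes\nu$, hence with respect to $\mu$. Lemma~\ref{lem:points} gives the first claim.

Now assume (T1). Put $D_x(f)=\iint(f'-f)^2\,r_x(v,\dd v')\nu(\dd v)$, so that $\lref\int D_x(f)\pi(\dd x)\le\cE_1(f)$. We check the conditions of Proposition~\ref{prop:gap}.

\emph{Condition (i).} Let $b(x)=x/\sqrt{1+|x|^2}$ and $w=1-\eps\ind_{|v|\le1}\langle b(x),v\rangle$, with $\eps\le\frac12$. We fix $x$ and integrate the three parts of \eqref{eq:form} over $v$.

The transport part is at least $-\eps(1+|x|^2)^{-1/2}\nu(f^2)$.

For the refreshments, the symmetry of $\nu(\dd v)r_x(v,\dd v')$ and the bound $|w'-w|\le2\eps$ give
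\[
\iint(w'-w)f'^2=\frac12\iint(w'-w)(f'^2-f^2)\ge-\frac14D_x(f)-4\eps^2\nu(f^2).
\]
So they contribute at least $\lref\big(\frac14D_x(f)-4\eps^2\nu(f^2)\big)$.

At a bounce, $w'-w=2\eps\ind_{|v|\le1}\langle v,n\rangle\langle b,n\rangle$, and the rate is $|\nabla\Psi|_\alpha\langle v,n\rangle^+$. Also $|\nabla\Psi|_\alpha\langle b,n\rangle=\langle b,\nabla\Psi\rangle$, because $b_i=0$ for frozen $i$. Dropping $w(f'-f)^2$ and substituting $v\to\mathsf R_xv$, we find that the bounces contribute at least
\[
2\eps\langle b,\nabla\Psi\rangle\,\nu(\psi f^2),\qquad\text{where }\psi(v)=\ind_{|v|\le1}(\langle v,n\rangle^-)^2\in[0,1].
\]
The function $\psi$ is invariant under sign changes of frozen components. So $\int\psi(v')r_x(v,\dd v')=\nu(\psi)=:\theta>0$, and $\theta$ does not depend on $x$, by rotational symmetry. Hence
\[
\theta\,\nu(f^2)=\iint f^2\psi'\le2D_x(f)+2\nu(\psi f^2).
\]
By (T1), $\langle b,\nabla\Psi\rangle\ge c_0>0$ for large $|x|$. For such $x$ the three parts add up to at least
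\[
\eps\Big(c_0\theta-4\lref\eps-(1+|x|^2)^{-1/2}\Big)\nu(f^2)+\Big(\frac{\lref}4-2\eps c_0\Big)D_x(f).
\]
For small $\eps$ this is at least $c\,\nu(f^2)$ outside some $K_{R_0}$. On $K_{R_0}$ the sum is at least $-C\nu(f^2)$. This proves (i).

\emph{Condition (ii).} Take $R$ so large that $\nu(\cV_R)>0$. Lemma~\ref{lem:key} gives
\[
\int_{K_R\times\cV_R}|f_s(x,v)-f_s(0,v)|^2\,\dd\mu\le C_R\delta_s.
\]
Combine this with the bound on $\int D_x(f_s)\pi(\dd x)$, restricted to those $x\in K_R$ that have no frozen coordinate. This yields $\iint_{\cV_R\times\cV_R}|f_s(0,v)-f_s(0,v')|^2\,\dd\nu\,\dd\nu\le C_Re_s$. Let $c_s$ be the average of $f_s(0,\cdot)$ over $\cV_R$. Then $\int_{K_R\times\cV_R}|f_s-c_s|^2\dd\mu\le C_Re_s$. The set $\cV_R$ is invariant under sign changes, so $r_x(v,\cV_R)=\nu(\cV_R)$. Thus for almost every $v\in\cV$,
\[
\nu(\cV_R)\,|f_s(x,v)-c_s|^2\le2\int_{\cV_R}\big(|f_s-f_s'|^2+|f_s'-c_s|^2\big)\,r_x(v,\dd v').
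\]
Integrating over $K_R\times\cV$ and using that $r_x$ preserves $\nu$ gives (ii).
\end{proof}

\subsection{Without refreshment}
\begin{proof}[Proof of Theorem~\ref{thm:bps}(b)]
\emph{Step 1: a point where the level set is curved.} Let $\phi(y)=\sum_i(1+|y_i|)^2$. The function $\Psi+1/\phi$ tends to infinity, so it attains its minimum at some $y^*$. If $y^*_i=0$, its one-sided derivatives in the directions $\pm e_i$ would be $\pm\partial_i\Psi(y^*)-2/\phi(y^*)^2$, and one of these is negative. So $y^*$ lies in an open orthant $O$. The first and second order conditions at $y^*$ give
\[
\nabla\Psi=\phi^{-2}\nabla\phi\in O,\qquad\langle u,\nabla^2\Psi\,u\rangle\ge2\phi^{-2}|u|^2\quad\text{for }u\perp\nabla\Psi .
\]
Hence $n=\nabla\Psi/|\nabla\Psi|$ is a submersion into the sphere near $y^*$, and $n^*=n(y^*)\in O$.

For fixed $v$, the map $n\mapsto v-2\langle v,n\rangle n$ has derivative $u\mapsto-2\langle v,u\rangle n-2\langle v,n\rangle u$ on $n^\perp$. This is injective when $\langle v,n\rangle\ne0$. Also $\mathsf R_{y^*}n^*=-n^*$. So there are neighbourhoods $U\subset O$ of $y^*$, and $U'\subset O$ of $n^*$ in the sphere, such that for $y\in U$ and $v\in U'$:
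\begin{equation}\label{eq:U}
\langle v,n(y)\rangle>0,\qquad\mathsf R_yv\in-O,\qquad y\mapsto\mathsf R_yv\text{ is a submersion into the sphere}.
\end{equation}

\emph{Step 2: $\cJ$ is trivial.} Let $A\in\cJ$. The orthogonal maps $\mathsf T$ with $\ind_A\circ\mathsf T=\ind_A$ almost everywhere form a closed group. For almost every $y\in U$, we have $\ind_A(\mathsf R_yv)=\ind_A(v)$ almost everywhere on the hemisphere $\langle v,n(y)\rangle>0$. The involution $\mathsf R_y$ exchanges the two hemispheres, so it belongs to the group. By continuity this holds for all $y\in U$. The normals $n(y)$ fill a neighbourhood of $n^*$, so the products $\mathsf R_y\mathsf R_{y^*}$ include all small rotations in every plane containing $n^*$. The group therefore acts transitively on the sphere. Averaging over its Haar measure shows that $\ind_A$ is constant almost everywhere.

\emph{Step 3: an absolutely continuous component.} Start at $(0,v)$ with $v\in U'$. Consider the event that all coordinates are released, at times $t_1,\dots,t_d$, and that the first bounce then occurs at a time $s$ and a point $Y\in U$. It has positive probability by \eqref{eq:U}. On it $(t_1,\dots,t_d,s)$ has a density and $Y_i=v_i(s-t_i)$, so $Y$ has a density. By \eqref{eq:U}, the new velocity $\mathsf R_Yv$ has a density with respect to $\nu$, and it points every coordinate towards zero. So for some integer $k$, with positive probability there is no further bounce up to time $k$ and $X_k=0$. On this event the law of $Z_k$ is absolutely continuous with respect to $\delta_0\otimes\nu$. Thus $\zeta<1$ on $\{0\}\times U'$, which has positive $\mu$-measure. Lemma~\ref{lem:points} completes the proof.
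\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bps}(c)]
Let $B_t=\{x_1=0,\ |v_1|\le1/t\}$. Since $d\ge2$, the mass $\mu(B_t)$ is of exact order $1/t$. Bounces do not change a frozen velocity, so $P_t(z,B_t)\ge e^{-\kappa_1}$ for $z\in B_t$. Therefore
\[
\int\|P_t(z,\cdot)-\mu\|_\TV\,\mu(\dd z)\ge\mu(B_t)\big(e^{-\kappa_1}-\mu(B_t)\big)\ge\frac ct
\]
for all large $t$.
\end{proof}

\end{document}
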